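# Conditions on Memory for Temporal Difference-Like Methods to Learn Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) methods with linear function approximation usually compress their experience into a few vectors or matrices. We show that this compression can make an easy control problem exponentially hard, even when the features represent the optimal action-value function exactly. For every fixed number of actions $A\ge2$ and every $\eta\in(0,1)$, we construct Markov decision processes with $d$ features in which any method with $d^{A-\eta}$ bits of memory needs $2^{d^{\Omega(1)}}$ samples to see a single reward. A polynomial-time method with $d^A$ bits acts optimally in all but $d^A$ episodes of the same problems. The lower bound is unconditional, and it holds with deterministic transitions, bounded features and weights, constant accuracy and a simulator. We also show that about $d^{A+1}$ bits allow polynomial sample complexity in every realizable problem with deterministic transitions. The memory needed for efficient control thus has an exponent between $A$ and $A+1$. Methods that store vectors fail with two actions, and methods that store matrices fail with three.

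## 1 Introduction

Much of the theory of reinforcement learning (RL) asks whether a method can find a value function that its features are able to represent. For on-policy prediction, $TD(\lambda)$ does so while storing only weights and a trace [TVR97]. Gradient TD methods remain stable off-policy at a similar cost [SMP+09], and least-squares TD stores a matrix to make better use of its data [BB96]. Hutter, Yang-Zhao and Majeed treat such methods together as *natural algorithms* [HYM19]. They observe that the solution found by a natural algorithm depends on the environment only through two matrices and a vector, and they study the features for which this summary fails to identify a representable value function. This raises a broader question: is there *any* small summary of experience from which a representable value function can be learned efficiently?

For control, the known obstacles concern samples and computation. A linear optimal action-value function $Q^*$ does not prevent exponential sample complexity when there are many actions [WAS21, WSG22]. With a fixed number of actions and deterministic transitions, the TensorPlan algorithm needs only polynomially many samples [WAJ+21, WSG22]. That setting is computationally hard under standard complexity assumptions [KLLM22, KLL+23]. None of these results says how much a learner must remember.

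Memory lower bounds are known for parity learning [Raz16], linear regression [SSV19, Ope26], convex optimization [MSSV22, MNS26] and feasibility problems [Bla24, YB26]. Each of these problems can be solved by storing roughly quadratically many numbers, so the bounds stop at that level. In the continuous problems, gradient descent also reaches any constant accuracy in polynomial time with nearly linear memory.

In this paper, we show that control is subject to neither limit. We consider every method whose memory is bounded, with no restriction on its updates or its exploration. Informally, we prove the following.

**Theorem 5.1.** *There are problems with $A$ actions and a linear $Q^*$ that are solvable in polynomial time with $d^A$ bits of memory, but require $2^{d^{\Omega(1)}}$ samples with $d^{A-\eta}$ bits.*

Since the hard problems are solvable in polynomial time, the obstacle is separate from the known statistical and computational ones. A complementary upper bound shows that the exponent is correct to within one.

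Section 2 fixes notation and Section 3 defines the class of methods. Section 4 gives a motivating example. Section 5 states the results, Section 6 reduces them to two propositions, and Section 7 explains the proof. Appendices A and B contain the supporting results and the full proofs.

## 2 Background and Notation

We write $[N]=\{1,\dots,N\}$. Norms are Euclidean and logarithms are to base two.

### 2.1 RL in Episodic Environments

A Markov decision process (MDP) has a finite state space $\mathcal S$, an initial state $s_0$, a terminal state, an action set $[A]$ and a discount factor $\gamma\in(0,1]$. Transitions are deterministic, and rewards are random variables in $[0,1]$. Every trajectory terminates within $H$ steps. If action $a$ leads from $s$ to $s'$ with mean reward $r(s,a)$, the optimal values satisfy
$$Q^*(s,a)=r(s,a)+\gamma V^*(s'),\qquad V^*(s)=\max_a Q^*(s,a),$$
and they vanish at the terminal state.

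### 2.2 Linear Function Approximation

The learner is given a feature map $\phi:\mathcal S\times[A]\to\mathbb R^d$ with $\|\phi(s,a)\|\le1$, which is zero at the terminal state.

**Definition 2.1 (Realizability).** The MDP is *realizable* if there is a $w^*$ with $\|w^*\|\le\sqrt d$ such that $Q^*(s,a)=\phi(s,a)^\top w^*$ for all $s$ and $a$.

## 3 Bounded-Memory Methods

**Definition 3.1 (Learner).** An *$M$-bit learner* has a memory in $\{0,1\}^M$, initially zero, and a random seed of unlimited length that is independent of the environment. At each step it selects any state-action pair and receives the next state and a sample of the reward. It then overwrites its memory. The selection is an arbitrary function of the step number, the seed and the memory. The update may also depend on the observation. At the end, the learner outputs a policy determined by its seed and memory.

The learner knows $\phi$ and the distribution from which the MDP is drawn, and it has unlimited computation within a step. A method that follows trajectories is a special case, in which $\lceil\log|\mathcal S|\rceil$ bits hold the current state.

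Linear Q-learning, SARSA($\lambda$), gradient TD control and linear actor-critic methods store $O(d)$ numbers, including any traces and target weights. Control methods that accumulate the matrices of a projected Bellman equation, or a covariance matrix for exploration, store $O(d^2)$ numbers. A replay buffer counts towards $M$.

## 4 A Motivating Example

Suppose that we must find strings $x_1,\dots,x_L$, called *tags*, such that
$$x_\ell=F_\ell(x_{\ell+1},\dots,x_L)\qquad\text{for every }\ell,$$
where the functions $F_\ell$ are unknown. After each attempt, a referee corrects the wrong tag with the lowest index. Correcting $x_\ell$ changes the inputs of $F_1,\dots,F_{\ell-1}$, so the lower tags typically become wrong again. A player who simply accepts each correction behaves like a binary counter and needs about $2^L$ attempts.

Now suppose that each $F_\ell$ is computed from a table of polynomial size, and that a correction reveals a table entry that the player got wrong. A player who records the entries makes only polynomially many mistakes. We will choose the $F_\ell$ so that every player whose memory is somewhat smaller than the tables needs exponentially many attempts. We will then implement the referee in a realizable MDP whose dimension is about the $A$-th root of the table size.

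## 5 Main Results

**Theorem 5.1 (Memory Condition for Control).** *Fix $A\ge2$ and $\eta\in(0,1)$. There is a $c>0$ such that the following holds for all sufficiently large $d$ and all $\gamma\in[1-d^{-\eta},1]$. There is a distribution over realizable MDPs with $A$ actions, a common state space and a common $d$-dimensional feature map, with $H\le d^\eta$, $\log|\mathcal S|\le d^\eta$ and $V^*(s_0)\ge1/4$, that has two properties.*

*(a) Let a learner with at most $d^{A-\eta}$ bits run for at most $2^{d^c}$ steps. The probability that it ever receives a non-zero reward is at most $2^{-d^c}$. The expected value of its output policy at $s_0$ is also at most $2^{-d^c}$.*

*(b) There is a learner with at most $d^A$ bits that follows trajectories from $s_0$, uses polynomial time per step, and acts optimally in all but at most $d^A$ episodes of each of these MDPs.*

Taking $\eta=1/4$ gives a statement about familiar methods.

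**Corollary 5.2 (Fixed-Size Summaries).** *Let $k\ge1$ be an integer. A method that stores $O(d^k)$ numbers, each of at most $\sqrt d$ bits, needs $2^{d^{\Omega(1)}}$ samples to reach expected suboptimality $1/8$ in some realizable MDP with $k+1$ actions.*

The vector methods of Section 3 therefore fail with two actions, and the matrix methods fail with three. No choice of step sizes, projections or exploration rule avoids this.

### 5.1 A Tensor Perspective

The Bellman equation says that the largest of $A$ affine functions of $w^*$ is zero, so their product is zero. TensorPlan treats this as a linear constraint on an $A$-fold tensor [WAJ+21, WSG22]. The next theorem uses their method and accounts for its memory.

**Theorem 5.3 (Sufficient Memory).** *Fix $A$ and let $\epsilon\in(0,1)$. There is a learner with*
$$O\big(d^{A+1}\log^2(2dH/\epsilon)+\log|\mathcal S|\big)$$
*bits that takes $\mathrm{poly}(d,H,1/\epsilon)$ steps and, in every realizable MDP, outputs a policy that is $\epsilon$-optimal at $s_0$ with probability at least $1-\epsilon$.*

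Consider realizable MDPs with $H\le d$ and $\log|\mathcal S|\le d$, and take $\epsilon=1/8$. Let $k(A)$ be the infimum of the exponents $k$ for which $O(d^k)$ bits permit polynomial sample complexity. The two theorems give
$$A\le k(A)\le A+1\qquad\text{for every }A\ge2 .$$

## 6 Framework of Analysis

We separate the argument about memory from the argument about value functions by means of a search problem.

**Definition 6.1 (Puzzle).** A *layout* of size $N$ and width $b$ is a list of non-empty sets $I_1,\dots,I_N\subseteq[N]$, each of size at most $b$. A *puzzle* on the layout consists of a solution $z^*\in\{0,1\}^N$ and a hint function $h:\{0,1\}^N\setminus\{z^*\}\to[N]$, such that $z$ and $z^*$ differ somewhere on $I_{h(z)}$.

An *$M$-bit solver* is defined as in Definition 3.1, except that at each step it may query one string $z$. The answer is "solved" if $z=z^*$ and is $h(z)$ otherwise. The solver knows the layout.

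**Proposition 6.2 (Puzzles as MDPs).** *Fix a layout with $N\ge4$ and an integer $A\ge2$. Let $H=16N^4(N+1)$, let $\gamma\in[1-\frac1{2H},1]$, and let*
$$d\ge AN(N+1)^4\,2^{\lceil b/A\rceil}.$$
*There are a state space with $\log|\mathcal S|=O(N^5)$ and a $d$-dimensional feature map on which every puzzle defines a realizable MDP with $V^*(s_0)\ge1/4$. Rewards occur only on the last transition of an episode, and the following hold.*

*(i) Every $M$-bit learner that takes $k$ steps yields an $M$-bit solver that takes $k$ steps, such that on every puzzle*
$$\Pr[\text{the learner receives a non-zero reward}]\le\Pr[\text{the solver queries }z^*]+k2^{-N}.$$

*(ii) For each $z$, an explicit sequence of $N+2$ actions from $s_0$ reveals the answer to the query $z$. If $z=z^*$, this sequence is optimal.*

**Proposition 6.3 (Hard Puzzles).** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. Let $n\ge C$, and let $K$ be a multiple of $4$ with $n\le K\le2^{n/4}$. There are a layout with $3n^2\le N\le n^C$ and $2^b\le n^CK^{1+\alpha}$, and a distribution over puzzles on it, such that:*

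*(i) every $K$-bit solver queries $z^*$ within $2^n$ steps with probability at most $6nK2^{-n}$;*

*(ii) a deterministic solver finds $z^*$ in every one of these puzzles in time $\mathrm{poly}(n,K)$, using at most $n^CK^{1+\alpha}$ bits and at most that many queries.*

## 7 Theorem 5.1 Proof Idea

The puzzles implement the example of Section 4. Each $F_\ell$ is the exclusive-or of table entries whose addresses are chosen by an expander, as in Siegel's hash functions [Sie04]. Large random tables have also been used to force memory accesses in cryptography [DGN03].

Consider a stretch of time in which the solver meets at most $K$ inputs of $F_\ell$. By expansion, most of these inputs involve an entry that has not been seen during the stretch. The $K$ bits of memory held at its start can predict only a small fraction of the corresponding tags. For most inputs, the solver must therefore submit a wrong tag before the right one. Both submissions need correct tags at all lower levels, so the work grows geometrically with the level. The union bound over memory contents follows Borodin and Cook [BC82], and Blanchard uses nested levels in a geometric setting [Bla24].

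In the MDP, the learner edits a string in rounds. Each round after the first begins with a hint and forces the learner to flip a bit in the hinted set. An agent who knows $z^*$ loses nothing by this, since one of those bits is wrong. An agent who keeps missing $z^*$ sees the available reward shrink until it is unobservable. Shrinking values come from [WAS21], rounds of bit flips from [WSG22], and flips forced by violated clauses from [KLLM22]. Our polynomials are a variant of the round-dependent ones in [KLL+23].

The exponent $A$ arises from the way in which we present a hint. Its $b$ bits are split into $A$ pieces, and the learner first chooses a piece. The value of that choice depends on whether the piece contains a wrong bit, which takes about $2^{b/A}$ features to express. The maximum in the Bellman equation combines the pieces without any further features. Thus $d\approx2^{b/A}$, while the tables have about $2^b\approx d^A$ entries.

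## 8 Conclusion

Exact representation of $Q^*$ does not allow a learner to reduce its experience to a few vectors or matrices. With $A$ actions, sample-efficient control needs $d^{A-o(1)}$ bits, even on problems that are solvable in polynomial time. Additional structure can remove this need. For instance, optimistic Q-learning is efficient under exact state aggregation [DVZ19], the feature construction recommended in [HYM19].

Two aspects of our construction cannot simply be dropped. The rewards are random, since with deterministic rewards it is enough to collect $d$ linear equations [WVR13]. The discount factor is close to one, since for a fixed discount and accuracy a search of constant depth suffices.

We have not determined $k(A)$ within the interval $[A,A+1]$. In particular, we do not know whether quadratic memory is enough for two actions. We have also not tried to optimize the constant $c$.

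## A Supporting Results

The first lemma provides low-degree polynomials that decay like exponentials and favour correcting a bit in the current round over correcting it in the next.

**Lemma A.1.** *Let $N\ge4$, $\beta=1/(8N^3)$ and $R=8N^4$. For $0\le i\le R$, put $\beta_i=\beta(1+i/R)$ and*
$$g_i(x)=1-\beta_ix+\beta_i^2\,x(x-1)/2 .$$
*On $\{0,\dots,N\}$, each $g_i$ is decreasing and takes values in $[1/2,1]$, with $g_i(0)=1$ and $g_i(1)\le1-\beta$. For $i<R$ and $x,y\in\{0,\dots,N-1\}$,*
$$g_i(x)\,g_{i+1}(y+1)\le g_i(x+1)\,g_{i+1}(y).\tag{1}$$

*Proof.* On the given range, $g_i(x)\ge1-\beta_ix\ge1/2$ and $g_i(x)-g_i(x+1)=\beta_i(1-\beta_ix)>0$. This gives the first claims. The relative decrease is
$$1-\frac{g_i(x+1)}{g_i(x)}=\beta_i-\frac{\beta_i^3\,x(x-1)}{2g_i(x)}\in[\beta_i-8\beta^3N^2,\ \beta_i].$$
Since $8\beta^3N^2=\beta/R$, every relative decrease of $g_{i+1}$ is at least $\beta_i$. Every relative decrease of $g_i$ is at most $\beta_i$, and (1) follows. ∎

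We also use the explicit expanders of Guruswami, Umans and Vadhan, with their error parameter set to $1/32$.

**Theorem A.2 ([GUV09]).** *Fix $\alpha\in(0,1)$. For all integers $q$ and $2\le K\le2^q$ there is a map $\Gamma:\{0,1\}^q\times[D]\to\{0,1\}^m$, computable in time $\mathrm{poly}(q)$, with*
$$D=O\big((q\log K)^{1+1/\alpha}\big),\qquad 2^m\le D^2K^{1+\alpha},$$
*such that $|\Gamma(X\times[D])|\ge\frac{31}{32}D|X|$ for every $X\subseteq\{0,1\}^q$ with $|X|\le K$.*

## B Omitted Proofs

### Proposition 6.2 Proof

**The MDP.** Take $R$, $\beta$ and $g_i$ from Lemma A.1. Write each $I_v$ as a union of non-empty *pieces* $I_{v,1},\dots,I_{v,A}$ of size at most $\lceil b/A\rceil$. Pieces may repeat.

A non-terminal state records the time $t$, a round $i$, a weight $\rho\in(0,1]$ and a string $z\in\{0,1\}^N$. Every transition increases $t$ by one. There are four types of state.

- **Sweep$(U,f)$**, where $U\subseteq[N]$ is the set of unvisited bits and $f$ counts the flips in this round. If $U\ne\emptyset$, let $j=\min U$. Action 1 flips $z_j$ and increases $f$ by one, and the other actions leave both unchanged. In either case $j$ is removed from $U$. If $U=\emptyset$, every action leads to Check with round $i+1$ and weight $\rho g_i(f)$.
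- **Check.** The action is ignored. If $i=R$ or $z=z^*$, the episode ends with a Bernoulli reward of mean $\gamma^{H-t}\rho\,g_i(\mathrm{dist}(z,z^*))$, where dist is Hamming distance. Otherwise the next state is Hint$(h(z))$.
- **Hint$(v)$.** Action $a$ leads to Pick$(I_{v,a})$.
- **Pick$(U)$.** Let $j=\min U$. Action 1, or any action if $|U|=1$, flips $z_j$ and leads to Sweep$([N]\setminus\{j\},1)$. Otherwise the next state is Pick$(U\setminus\{j\})$.

All other rewards are zero. The initial state is Sweep$([N],0)$ with $t=i=0$, $\rho=1$ and $z=0$.

Let $\mathcal S$ consist of the terminal state and all states that can be reached if a Check state with $i<R$ is allowed to lead to any Hint$(v)$. This set does not depend on the puzzle. An episode has at most $(2N+2)R=H$ steps. The weight takes at most $(N+1)^R$ values in each round, so $\log|\mathcal S|=O(N^5)$. Every Sweep state satisfies $f+|U|\le N$.

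Each of the rounds $1,\dots,R-1$ contains a flip. Every Check state with $i=R$ therefore has
$$\rho\le(1-\beta)^{R-1}\le e^{\beta-N}\le2^{-N}.\tag{2}$$

**The values.** Fix a state $s$ and a candidate solution $y\in\{0,1\}^N$. Let $\Delta_U$ be the number of $j\in U$ with $z_j\ne y_j$, and let $\Delta=\Delta_{[N]}$. Define
$$W_s(y)=\rho\cdot\begin{cases}
g_i(f+\Delta_U)\,g_{i+1}(\Delta-\Delta_U)&\text{at Sweep}(U,f),\\
g_i(\Delta)&\text{at Check and Hint}(v),\\
g_i(\Delta)&\text{at Pick}(U)\text{ if }\Delta_U>0,\\
g_i(\Delta+1)\,g_{i+1}(1)&\text{at Pick}(U)\text{ if }\Delta_U=0.
\end{cases}$$
All arguments lie in $\{0,\dots,N\}$, so $0\le W_s\le1$.

If $s$ is not a Check state, its successor $s_a$ under action $a$ does not depend on the puzzle. We claim that
$$W_s(y)=\max_aW_{s_a}(y)\tag{3}$$
at all Sweep and Pick states, and at Hint$(v)$ whenever $\Delta_{I_v}>0$.

At a Sweep state with $U=\emptyset$, this follows from the update of the weight. Suppose $U\ne\emptyset$, and let $(x,e)=(f+\Delta_U,\Delta-\Delta_U)$ be the two arguments in $W_s$.

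- If $z_j\ne y_j$, flipping preserves $(x,e)$. Keeping the bit gives $(x-1,e+1)$, which is no better by (1).
- If $z_j=y_j$, keeping the bit preserves $(x,e)$. Flipping gives $(x+1,e+1)$, which is worse by monotonicity.

At a Pick state, flipping $j$ gives $\rho g_i(\Delta)$ if $z_j\ne y_j$. Otherwise it gives the smaller value $\rho g_i(\Delta+1)g_{i+1}(1)$. Skipping $j$, when allowed, gives the larger of these two values if $\Delta_{U\setminus\{j\}}>0$ and the smaller one otherwise. So the maximum is the larger value exactly when $\Delta_U>0$, as required.

At Hint$(v)$ with $\Delta_{I_v}>0$, some piece contains a disagreement, so the maximum is $\rho g_i(\Delta)$. This proves (3).

Now put
$$Q_{s,a}(y)=\gamma^{H-t}\cdot\begin{cases}W_s(y)&\text{if }s\text{ is a Check state},\\ W_{s_a}(y)&\text{otherwise.}\end{cases}$$
We show two statements by backward induction on $t$. First, $Q^*(s,a)=Q_{s,a}(z^*)$ at every non-terminal state. Second, $V^*(s)=\gamma^{H-t}W_s(z^*)$, except possibly at states Hint$(v)$ where $z$ agrees with $z^*$ on $I_v$.

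At a Check state that ends the episode, both statements hold by the choice of reward. Any other Check state leads to Hint$(h(z))$, which is not exceptional by Definition 6.1 and has the same function $W$. The successors of the remaining states are never Hint states. For them, the induction hypothesis gives the first statement, and (3) gives the second.

In particular,
$$V^*(s_0)=\gamma^Hg_0(\mathrm{dist}(0,z^*))\ge\tfrac12\cdot\tfrac12 .$$

**The features.** At Sweep, Check and Hint states, $W_s$ is a polynomial in $y$ of degree at most four. At Pick$(U)$, it has the form $p(y)+\mathbf 1[\Delta_U=0]\,p'(y)$, where $p$ and $p'$ are quadratic and $U$ lies inside a piece. Every $Q_{s,a}$ is therefore a linear combination of the characters $\chi_S(y)=(-1)^{\sum_{j\in S}y_j}$ with $S$ in
$$\mathcal J=\{S_1\cup S_2:\ |S_1|\le4,\ S_2\text{ is a subset of a piece}\}.$$
We have $|\mathcal J|\le(N+1)^4AN2^{\lceil b/A\rceil}\le d$.

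Let $\phi(s,a)$ be the vector of coefficients of $Q_{s,a}$, and let $w^*=(\chi_S(z^*))_{S\in\mathcal J}$. Pad both with zeros to length $d$. Then $Q^*(s,a)=\phi(s,a)^\top w^*$ and $\|w^*\|\le\sqrt d$. By Parseval's identity, $\|\phi(s,a)\|^2=\mathbb E_y\,Q_{s,a}(y)^2\le1$ for uniform $y$. The map $\phi$ does not depend on the puzzle.

**Claim (i).** The solver runs the learner and reports every reward as zero. It computes the next state using one query at Check states with $i<R$, and no query elsewhere. This needs no additional memory.

Fix the seed. The true run agrees with the simulated run until the first non-zero reward. If the simulated run never queries $z^*$, then by (2) each of its steps has true mean reward at most $2^{-N}$. A union bound over the $k$ steps and an average over seeds give (i).

**Claim (ii).** Use the initial sweep to write $z$, and then take two more actions. The resulting state is terminal if $z=z^*$ and is Hint$(h(z))$ otherwise. For $z=z^*$, the expected discounted return is $\gamma^Hg_0(\mathrm{dist}(0,z^*))=V^*(s_0)$. ∎

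### Proposition 6.3 Proof

**The puzzles.** We may assume $n\ge128$. Let $L=3n$, and take $\Gamma$ from Theorem A.2 with $q=Ln$. Shorter inputs of $\Gamma$ are padded with zeros. For each $\ell\in[L]$, draw an independent, uniformly random table
$$T_\ell:[D]\times\{0,1\}^m\to\{0,1\}^n .$$
The *cells* of a string $u\in\{0,1\}^{(L-\ell)n}$ are the $D$ distinct pairs $(j,\Gamma(u,j))$ with $j\in[D]$. Let $F_\ell(u)$ be the exclusive-or of $T_\ell$ over these cells.

Fix a Boolean circuit with fan-in at most two whose inputs are strings $e_{\ell,j}\in\{0,1\}^n$ for $\ell\in[L]$ and $j\in[D]$. The circuit computes the tags and addresses
$$x_\ell=\bigoplus_{j\in[D]}e_{\ell,j},\qquad p_{\ell,j}=\Gamma(x_{>\ell},j),$$
where $x_{>\ell}=(x_{\ell+1},\dots,x_L)$. It has size $\mathrm{poly}(n)$ and does not depend on the tables.

A string $z\in\{0,1\}^N$ assigns a value to every input bit and every gate. Each variable $v$ has one condition, and $I_v$ is the set of variables that occur in it.

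- A gate must equal its function of its inputs. This condition involves at most three variables.
- The $k$-th bit of $e_{\ell,j}$ must equal the $k$-th bit of $T_\ell(j,p_{\ell,j})$. This is a *lookup condition of level $\ell$*. It involves that bit and the $m$ variables that carry $p_{\ell,j}$.

The layout does not depend on the tables and has width $b=\max\{3,m+1\}$. The stated bounds on $N$ and $2^b$ hold for large enough $C$.

Exactly one string $z^*$ satisfies all the conditions. Indeed, the addresses of level $L$ are constants, so the conditions determine the inputs and the tag of level $L$. These determine the addresses of level $L-1$, and so on.

For $z\ne z^*$, let $h(z)$ be the first gate whose condition fails. If there is none, let it be the first input bit whose condition fails, in lexicographic order of $(\ell,j,k)$. Since $z^*$ satisfies this condition, it differs from $z$ on $I_{h(z)}$. We have thus defined a puzzle.

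**Claim (ii).** The solver keeps estimates $\hat T_\ell$ of the tables, initially zero, and queries the solution of the puzzle that they define. All gate conditions hold for this query. A hint therefore identifies a bit of an estimated table that differs from the true table, and the solver corrects it. There are at most $LD2^mn$ corrections. The bounds on memory, queries and time follow for large enough $C$.

**Claim (i).** It suffices to prove the bound for each value of the seed, so we take the solver to be deterministic.

Call a query *well formed* if all its gate conditions hold. The answers to other queries do not depend on the tables. The *depth* of a well-formed query is the largest $\ell\in\{0,\dots,L\}$ for which all lookup conditions of levels at most $\ell$ hold. For an interval $J\subseteq[2^n]$ of steps, define
$$\mathcal P_\ell(J)=\{x_{>\ell}:\ x\text{ is the tag list of a well-formed query in }J\text{ of depth}\ge\ell\},$$
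$$\mathcal O_\ell(J)=\{x_{>\ell}:\ x\text{ is the tag list of a well-formed query in }J\text{ of depth}\ge\ell-1\}.$$
Here $0\le\ell\le L$ in the first definition and $1\le\ell\le L$ in the second. We say that a query of the second kind *opens* $x_{>\ell}$ at level $\ell$.

A string $u\in\mathcal O_\ell(J)$ is *guessed* if the first query in $J$ that opens it has $x_\ell=F_\ell(u)$. Let $G_\ell(J)$ be the number of guessed strings.

*Step 1: a string that is not guessed costs two submissions.* The elements of $\mathcal P_{\ell-1}(J)$ are pairs $(x_\ell,u)$, and each $u\in\mathcal O_\ell(J)$ occurs in at least one of them. If $u\in\mathcal P_\ell(J)$ is not guessed, it occurs both with a wrong tag and with $F_\ell(u)$. Omitting $J$ from the notation, we obtain
$$|\mathcal P_{\ell-1}|\ge|\mathcal O_\ell|\ge|\mathcal P_\ell|,\qquad
|\mathcal P_{\ell-1}|\ge|\mathcal O_\ell|+|\mathcal P_\ell|-G_\ell .\tag{4}$$

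*Step 2: few strings are guessed.* We show that, with probability at least $1-2LK2^{-n}$, the following holds for all $\ell\in[L]$ and all intervals $J$ with $|\mathcal O_\ell(J)|\le K$:
$$G_\ell(J)\le K/16,\qquad\text{and}\qquad G_\ell(J)\le|\mathcal O_\ell(J)|/32\ \text{ if }J\text{ begins at step }1.\tag{5}$$

Fix a level $\ell$, a starting step, a memory content $\sigma\in\{0,1\}^K$, and all tables other than $T_\ell$. Run the solver from that step with memory $\sigma$, whether or not the true run has this memory. Let $u_1,u_2,\dots$ be the distinct strings opened at level $\ell$, in order, stopping at the $K$-th string or after step $2^n$.

Whether a query opens a string at level $\ell$ does not depend on $T_\ell$. If it opens none, its answer does not depend on $T_\ell$ either. If it opens $u$, its answer depends on $T_\ell$ only through the cells of $u$. We may therefore sample each cell of $T_\ell$ when a string that has this cell is first opened.

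Call $u_k$ *fresh* if one of its cells is not a cell of any of $u_1,\dots,u_{k-1}$. The first $k$ strings have at least $\frac{31}{32}Dk$ cells by Theorem A.2. Only fresh strings contribute new cells, and each contributes at most $D$. Hence at most $k/32$ of the first $k$ strings are not fresh.

If $u_k$ is fresh, then $F_\ell(u_k)$ is uniform conditional on the past and on the query that opens it. So $u_k$ is guessed with conditional probability $2^{-n}$. Taking a union bound over sets of indices gives
$$\Pr[\text{at least }K/32\text{ fresh strings are guessed}]\le2^K2^{-nK/32}\le2^{-3K}.$$
We now sum over $L$ levels, $2^n\le2^K$ starting steps and $2^K$ memory contents. Except with probability $L2^{-K}\le L2^{-n}$, none of these events occurs. This covers the memory that the true run holds at the start of any interval, so $G_\ell(J)\le K/32+K/32$.

At step 1 the memory is fixed. In the runs from step 1, the probability that any fresh string is guessed at any level is at most $LK2^{-n}$. Outside this event the second part of (5) holds.

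From now on we assume (5).

*Step 3: the time doubles every two levels.* For every interval $J$ and every $\ell\ge1$,
$$|\mathcal P_{\ell-1}(J)|\ge\min\{K,\ 2|\mathcal P_\ell(J)|-K/16\}.$$
If $|\mathcal O_\ell(J)|>K$, this follows from the first part of (4). Otherwise it follows from (4) and (5).

Suppose that $\ell\ge2$ and $|\mathcal P_\ell(J)|\ge K/4$. Applying the inequality twice gives $|\mathcal P_{\ell-1}(J)|\ge7K/16$ and then $|\mathcal P_{\ell-2}(J)|\ge13K/16\ge K/2$.

Each step adds at most one string to $\mathcal P_{\ell-2}$. Cut $J$ just after this set reaches size $K/4$. Both resulting intervals have $|\mathcal P_{\ell-2}|\ge K/4$. An interval with $|\mathcal P_0|\ge K/4$ has at least $K/4$ steps, so induction gives
$$|\mathcal P_{2n}(J)|\ge K/4\quad\Longrightarrow\quad|J|\ge2^nK/4>2^n.\tag{6}$$

*Step 4: finding the solution forces many submissions.* Let $J=[2^n]$, and suppose that the solver queries $z^*$ during $J$. Then $\mathcal P_L(J)$ contains the empty string. By (4) and the second part of (5),
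$$|\mathcal P_{\ell-1}(J)|\ge\min\{K,\ \tfrac32|\mathcal P_\ell(J)|\}\qquad\text{for all }\ell\ge1 .$$
Descending $n$ levels from $L=3n$ gives $|\mathcal P_{2n}(J)|\ge\min\{K,(3/2)^n\}=K$. This contradicts (6).

The solver can therefore query $z^*$ only if (5) fails, which has probability at most $2LK2^{-n}=6nK2^{-n}$. ∎

### Theorem 5.1 Proof

Let $\alpha=\eta/(2A)$, and take $C$ from Proposition 6.3. For a constant $c\in(0,1)$ to be chosen, put
$$n=\lceil2d^c\rceil,\qquad K=4\lceil d^{A-\eta}\rceil .$$
For large $d$ we have $C\le n\le K\le2^{n/4}$ and $K^{1+\alpha}\le64\,d^{A-\eta/2}$. Apply Proposition 6.2 to the puzzles of Proposition 6.3. There is a constant $C'$, depending only on $A$ and $\eta$, such that:

- the required dimension is at most $n^{C'}d^{1-\eta/(2A)}$;
- $2H$ and $\lceil\log|\mathcal S|\rceil$ are at most $n^{C'}$;
- the solver of Proposition 6.3(ii) makes at most $n^{C'}d^{A-\eta/2}$ queries, and it uses at most that many bits even if it also stores the current state.

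Choose $c=\eta/(4AC')$. For large $d$, these three bounds are at most $d$, $d^\eta$ and $d^A$ respectively. Also $\gamma\ge1-d^{-\eta}\ge1-1/(2H)$, so the hypotheses of Proposition 6.2 hold.

For (a), extend the learner so that it finishes by running its output policy for one episode. It needs only the current state as additional memory. The extended learner has at most $K$ bits and takes at most $2^{d^c}+H\le2^n$ steps. By the two propositions, it receives a non-zero reward with probability at most
$$6nK2^{-n}+2^{n-N}\le2^{-n/2}\le2^{-d^c}$$
for large $d$. The return of an episode is at most one, so this also bounds the expected value of the output policy.

For (b), run the solver of Proposition 6.3(ii), spending one episode on each query as in Proposition 6.2(ii). After a hint, finish the episode with arbitrary actions. Once $z^*$ has been found, repeat its optimal action sequence. ∎

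### Theorem 5.3 Proof

For $\|w\|\le\sqrt d$, write $\bar w=(1,w)$, so that $\|\bar w\|\le B:=2\sqrt d$. For a pair $(s,a)$ with successor $s'$, define
$$Y_{a'}=\big(r(s,a),\ \gamma\phi(s',a')-\phi(s,a)\big)\in\mathbb R^{d+1},\qquad a'\in[A].$$
These vectors have norm at most $\sqrt5$. The Bellman error of $w$ at $(s,a)$ is $\max_{a'}Y_{a'}^\top\bar w$, and it is zero for $w=w^*$.

For a sufficiently large constant $C_A$, set
$$\kappa=\frac{\epsilon}{2H},\quad p=(d+1)^A,\quad E=\Big\lceil C_A\,p\log\frac{2dH}{\epsilon}\Big\rceil,\quad \tau=\frac{\kappa^A}{\sqrt{2E}},\quad\zeta=\frac{\tau}{(3B)^A}.$$

**The learner.** It stores a list of tuples $(\hat Y_1,\dots,\hat Y_A)$, initially empty, and repeats the following at most $E$ times.

1. By a fixed rule, choose $w$ to maximize $\max_a\phi(s_0,a)^\top w$, subject to $\|w\|\le\sqrt d$ and $|\prod_{a'}\hat Y_{a'}^\top\bar w|\le\tau$ for every stored tuple.
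2. Follow the greedy policy of $w$ from $s_0$. At each visited pair, sample the reward repeatedly to obtain rounded estimates with $\|\hat Y_{a'}-Y_{a'}\|\le\zeta$ for all $a'$.
3. As soon as $\max_{a'}\hat Y_{a'}^\top\bar w<-\kappa$, store this tuple and return to step 1. If the episode ends without this happening, output the greedy policy.

If step 1 is infeasible or the repetitions run out, the learner outputs an arbitrary policy.

By Hoeffding's inequality, $O(\zeta^{-2}\log(2EH/\epsilon))$ samples per pair make all estimates accurate with probability at least $1-\epsilon$. We assume this event below. Each stored coordinate, counter and running sum of rounded rewards needs $O(\log(2dH/\epsilon))$ bits. The vector $w$ is a function of the list and need not be stored. The bounds on memory and steps follow.

**Correctness.** The vector $w^*$ is always feasible, since in each product one factor has absolute value at most $\zeta B$ and the others at most $3B$. Hence $\max_a\phi(s_0,a)^\top w\ge V^*(s_0)$.

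If step 3 outputs a policy, every Bellman error on its trajectory is at least $-\kappa-\zeta B\ge-\epsilon/H$. The discounted sum of these errors telescopes to the value of the policy minus $\max_a\phi(s_0,a)^\top w$. The policy is therefore $\epsilon$-optimal.

**Termination.** Suppose that $E$ tuples are stored. Let $X_j\in\mathbb R^p$ be the tensor product of the $j$-th tuple, and let $Z_j=\bar w_j^{\otimes A}$, where $w_j$ is the $j$-th choice of $w$. Then $\|X_j\|\le3^A$, $\|Z_j\|\le B^A$, and
$$|X_j^\top Z_j|>\kappa^A,\qquad|X_i^\top Z_j|\le\tau\quad\text{for }i<j .$$
Put $\lambda=\kappa^{2A}/(2B^{2A})$ and $\Sigma_j=\lambda I+\sum_{i<j}X_iX_i^\top$. We have
$$Z_j^\top\Sigma_jZ_j\le\lambda B^{2A}+E\tau^2=\kappa^{2A}.$$
The Cauchy–Schwarz inequality gives $X_j^\top\Sigma_j^{-1}X_j\ge1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$. It follows that
$$2^E\le(1+9^AE/\lambda)^p,$$
which is false for large enough $C_A$. The learner therefore outputs a policy in step 3. ∎

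## C List of Notation

| Symbol | Meaning |
|---|---|
| $A,\ H,\ \gamma$ | Number of actions, bound on episode length, discount factor |
| $\phi,\ d,\ w^*$ | Feature map, its dimension, weights of $Q^*$ |
| $M$ | Memory in bits |
| $N,\ b,\ I_v$ | Size, width and sets of a layout |
| $z^*,\ h$ | Solution and hint function of a puzzle |
| $R,\ \rho,\ g_i$ | Number of rounds, weight of a state, decay polynomials |
| $L,\ n,\ x_\ell$ | Number of levels, tag length, tag of level $\ell$ |
| $\Gamma,\ D,\ K$ | Expander, its degree, size up to which sets expand |
| $T_\ell,\ F_\ell$ | Table of level $\ell$ and the function it defines |
| $\mathcal O_\ell,\ \mathcal P_\ell,\ G_\ell$ | Strings opened, strings passed, and number guessed at level $\ell$ |

## References

[BB96] S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

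[BC82] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11, 1982.

[Bla24] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

[DGN03] C. Dwork, A. Goldberg and M. Naor. On memory-bound functions for fighting spam. *CRYPTO*, 2003.

[DVZ19] S. Dong, B. Van Roy and Z. Zhou. Provably efficient reinforcement learning with aggregated states. Preprint, 2019.

[GUV09] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[HYM19] M. Hutter, S. Yang-Zhao and S. J. Majeed. Conditions on features for temporal difference-like methods to converge. *IJCAI*, 2019.

[KLLM22] D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

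[KLL+23] D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári and G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. *COLT*, 2023.

[MNS26] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[MSSV22] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

[Ope26] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[Raz16] R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

[Sie04] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 33, 2004.

[SMP+09] R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

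[SSV19] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[TVR97] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

[WAJ+21] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021.

[WAS21] G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[WSG22] G. Weisz, C. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022.

[WVR13] Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.

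[YB26] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.
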